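# A short proof that a corrected Newton-like algorithm determines the generalized Nash Fairness solution set

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns *Bi-Objective Discrete Optimization* (BODO) with a finite feasible set and two positive objectives. Its generalized Nash Fairness ($\rho$-$NF$) solutions are the proportionally fair ones when the first objective has relative importance $\rho>0$.

The main theorem of Nguyen, Baiou and Nguyen [1] states that a recursive Newton-like algorithm, given exact solvers for two scalar problems, finds all $\rho$-$NF$ solutions in two cases: both objectives are minimized, or the first is maximized, the second is minimized and $\rho>1$. Their pseudocode has two omissions, each of which can lose a solution.

We correct these omissions and give one short, self-contained proof for both cases. It rests on a single fact: over the relevant range of weights, the ratio of the two objectives at a weighted-sum optimum increases with the weight. The proof also shows that the Newton-like steps can be left out.

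*Keywords:* Bi-Objective Discrete Optimization, Proportional Fairness, Generalized Nash Fairness solution, Weighted sum, Monotonicity

## 1. Introduction

A BODO problem may have too many Pareto-optimal solutions for a decision maker to examine. Proportional fairness [4], [5] is one way to select among them. It keeps a solution when no alternative offers a positive total of relative gains. Nguyen, Baiou and Nguyen applied this rule to the assignment problem [2] and, with Vo, introduced the weighted version called the $\rho$-$NF$ solution [3].

In [1], they consider Min-Min BODO and Max-Min BODO with $\rho>1$, where many such solutions may exist. Their main result, Theorems 7 and 9 of [1], is that a recursive Newton-like algorithm finds them all. Their argument treats the two cases separately, each with six lemmas and an intermediate theorem. We know of no other proof.

In this paper, we prove the result for both cases at once, using three short lemmas. One qualification is unavoidable. The pseudocode printed in [1] loses solutions, even on two-point instances taken from that paper, so the theorem is false if read literally. We add the missing tests and the missing branches, and prove the same conclusion under the same hypotheses. We use no result of [1], and we do not need its convexity assumptions or its restriction to $\rho\ge1$ for Min-Min BODO.

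Several ingredients come from earlier work. The algorithm, the bound $\alpha^{sup}$ and the content of Lemma 1 are due to [1]. Splitting an interval at the weight where its two end solutions tie is the dichotomic search of Eisner and Severance [6] and Aneja and Nair [7]; see [8] for a recent account. That search finds the extreme supported solutions, which need not include every $\rho$-$NF$ solution. The fact that a monotone iteration cannot pass a fixed point is classical, and Echenique [9] uses it to list the equilibria of games with strategic complements. Special cases of our ratio inequality occur inside the proofs of Theorems 6 and 8 of [1].

The simplification comes from proving this inequality once, in strict form and for both cases (Lemma 2). It then gives the convergence of the Newton-like steps, the fact that they skip no solution, and all the stopping rules. Young's inequality and the potentials $P^\rho Q$ and $P^\rho/Q$ are no longer needed.

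We use the following notation. As in [1], a solution is identified with its pair of objective values, so an instance is a finite nonempty set $\mathcal S$ of pairs $s=(P_s,Q_s)$ of positive numbers. We write $r(s)=P_s/Q_s$ and set

- $\sigma=1$ for Min-Min BODO, where $P$ and $Q$ are minimized and $\rho>0$;
- $\sigma=-1$ for Max-Min BODO, where $P$ is maximized, $Q$ is minimized and $\rho>1$.

These assumptions hold throughout.

Section 2 defines and characterizes the $\rho$-$NF$ solutions. Section 3 states the algorithm and proves it correct. Section 4 shows by examples that both corrections are needed, and Section 5 concludes.

## 2. Definition and characterization of $\rho$-$NF$ solutions for BODO

### *2.1. Definition of $\rho$-NF solution*

**Definition 1.** [1] *A solution $u\in\mathcal S$ is a $\rho$-NF solution if*

$$\sigma\rho\,\frac{P_s-P_u}{P_u}+\frac{Q_s-Q_u}{Q_u}\ge0\qquad\text{for all } s\in\mathcal S. \tag{1}$$

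Let $\mathcal C$ be the set of ratios $r(u)$ of the $\rho$-$NF$ solutions $u$.

### *2.2. Characterization by weighted sums*

For $\alpha\ge0$, let

$$F_\alpha(s)=\sigma\rho P_s+\alpha Q_s,\qquad G_\alpha(s)=F_\alpha(s)+|P_s-\alpha Q_s|.$$

These are the scalar functions of [1], with the sign reversed for Max-Min BODO. As there, we assume that both can be minimized exactly over $\mathcal S$. Let $\mathcal S(\alpha)$ be the set of minimizers of $F_\alpha$.

**Lemma 1.** *A solution $u$ is a $\rho$-NF solution if and only if $u\in\mathcal S(r(u))$. Moreover, $\alpha\in\mathcal C$ if and only if $\min G_\alpha=\min F_\alpha$. In that case there is exactly one $\rho$-NF solution of ratio $\alpha$, and it is the minimizer of $G_\alpha$.*

*Proof.* Multiplying (1) by $P_u$ gives $F_{r(u)}(s)\ge F_{r(u)}(u)$, which is the first claim.

Next, $G_\alpha(u)\ge F_\alpha(u)\ge\min F_\alpha$. Both are equalities exactly when $r(u)=\alpha$ and $u\in\mathcal S(\alpha)$, that is, when $u$ is a $\rho$-$NF$ solution of ratio $\alpha$. Then $\min F_\alpha=(\sigma\rho+1)P_u$. Since $\sigma\rho+1\ne0$, this determines $P_u$ and hence $u$. □

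Let $q\in\mathcal S$ minimize $Q$ for Min-Min BODO and maximize $r$ for Max-Min BODO, and put $\alpha^{sup}=r(q)$. Then

$$r(s)\le\alpha^{sup}\qquad\text{whenever }\alpha\ge0\text{ and }s\in\mathcal S(\alpha). \tag{2}$$

For Max-Min BODO this holds by definition. For Min-Min BODO, $Q_s\ge Q_q$ and $F_\alpha(s)\le F_\alpha(q)$ give $P_s\le P_q$. In particular, $\mathcal C\subseteq[0,\alpha^{sup}]$.

## 3. Determining the $\rho$-$NF$ solution set for BODO

### *3.1. General idea of the algorithm*

By Lemma 1, it suffices to find $\mathcal C$. Procedure *VERIFY* tests one weight, and Procedure *FIND* moves from a weight to an element of $\mathcal C$. Procedure *EXPLORE* splits an interval and discards the part crossed by *FIND*. Ties between minimizers may be broken arbitrarily.

**Algorithm 1** *VERIFY*$(\alpha)$

**Input:** $\alpha\in[0,\alpha^{sup}]$. **Output:** whether $\alpha\in\mathcal C$.

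1. Minimize $F_\alpha$ and $G_\alpha$.
2. If the minima are equal, record $\alpha$ with the minimizer of $G_\alpha$ and return True. Otherwise return False.

**Algorithm 2** *FIND*$(\alpha_0,s_0)$

**Input:** $\alpha_0\in[0,\alpha^{sup}]$ and $s_0\in\mathcal S(\alpha_0)$. **Output:** an element of $\mathcal C$.

For $i=0,1,2,\dots$:

1. Set $\alpha_{i+1}\leftarrow r(s_i)$ and compute $s_{i+1}\in\mathcal S(\alpha_{i+1})$.
2. If $F_{\alpha_{i+1}}(s_{i+1})=F_{\alpha_{i+1}}(s_i)$, return $\alpha_{i+1}$.

**Algorithm 3** *EXPLORE*$(a,b)$

**Input:** $a,b\in[0,\alpha^{sup}]$. **Output:** recorded elements of $\mathcal C$.

1. If $a\ge b$, return. Compute $s\in\mathcal S(a)$ and $t\in\mathcal S(b)$.
2. Apply *VERIFY* to $a$, $b$, $r(s)$ and $r(t)$.
3. If $s=t$, return. Set $m\leftarrow\rho\,|P_s-P_t|/|Q_s-Q_t|$. If $m\in\{a,b\}$, return.
4. If *VERIFY*$(m)$ is True, set $c\leftarrow m$ and go to line 7.
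5. Compute $w\in\mathcal S(m)$. If $w\in\{s,t\}$, return.
6. Set $c\leftarrow$ *FIND*$(m,w)$.
7. Apply *VERIFY* to $c$. Call *EXPLORE*$(a,\min\{m,c\})$ and *EXPLORE*$(\max\{m,c\},b)$.

**Algorithm 4** Finding the $\rho$-$NF$ solution set

**Input:** an instance of Min-Min BODO, or of Max-Min BODO with $\rho>1$. **Output:** $\mathcal C$ and the $\rho$-$NF$ solutions.

1. Compute $\alpha^{sup}$ (see Appendix A) and call *EXPLORE*$(0,\alpha^{sup})$.
2. Return everything recorded.

These are Algorithms 3–6 of [1]. We read the **while** in their Algorithm 5 as **if**, since its body never changes its condition. We also keep one global record and stop when $s=t$, a case their input specification excludes. There are two substantive corrections.

- **(C1)** Line 2 also tests $r(s)$ and $r(t)$.
- **(C2)** Line 7 also applies when $c\notin[a,b]$. For $c\in[a,b]$, it makes exactly the recursive calls of [1], apart from calls that return at once in line 1.

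### *3.2. Proofs for Max-Min BODO with $\rho>1$ and Min-Min BODO*

We begin with the monotonicity of the ratio.

**Lemma 2.** *Let $0\le\alpha<\beta\le\alpha^{sup}$, $s\in\mathcal S(\alpha)$, $t\in\mathcal S(\beta)$ and $s\ne t$. Then $Q_s>Q_t$, the unique weight $m$ with $F_m(s)=F_m(t)$ lies in $[\alpha,\beta]$, and*

$$r(s)<r(t).$$

*Proof.* The affine function $\lambda\mapsto F_\lambda(s)-F_\lambda(t)$ is nonpositive at $\alpha$ and nonnegative at $\beta$. It is not identically zero, since $s\neq t$. Hence its slope $Q_s-Q_t$ is positive, and its unique zero $m$ lies in $[\alpha,\beta]$.

The common value $v=F_m(s)=F_m(t)$ has the sign of $\sigma$. This is clear for $\sigma=1$. For $\sigma=-1$, we have $\rho>1$ and

$$v\le F_\beta(t)\le F_\beta(q)=Q_q(\beta-\rho\,\alpha^{sup})<0.$$

Subtracting $\sigma\rho\,r(s)+m=v/Q_s$ from $\sigma\rho\,r(t)+m=v/Q_t$ gives

$$r(t)-r(s)=\frac{v}{\sigma\rho}\Big(\frac1{Q_t}-\frac1{Q_s}\Big)>0. \qquad\square$$

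In particular, the number $m$ in line 3 of *EXPLORE* is well defined, lies in $[a,b]$ and is the weight at which $s$ and $t$ tie. We next show that *FIND* skips no element of $\mathcal C$.

**Lemma 3.** *Procedure FIND$(\alpha_0,s_0)$ terminates and returns some $c\in\mathcal C$. No element of $\mathcal C$ lies strictly between $\alpha_0$ and $c$.*

*Proof.* By (2), every $\alpha_i$ lies in $[0,\alpha^{sup}]$. The procedure stops at step $i$ exactly when $s_i\in\mathcal S(r(s_i))$, that is, when $s_i$ is a $\rho$-$NF$ solution. It then returns $r(s_i)\in\mathcal C$. If $\alpha_1=\alpha_0$, it stops at step $0$ and we are done. Suppose that $\alpha_0<\alpha_1$. The other case follows by reversing all the inequalities below.

If $\alpha_i<\alpha_{i+1}$ and the procedure does not stop at step $i$, then $s_i\ne s_{i+1}$, so Lemma 2 gives $\alpha_{i+1}=r(s_i)<r(s_{i+1})=\alpha_{i+2}$. Thus the weights increase strictly. Since there are finitely many ratios, the procedure terminates.

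Now let $u$ be a $\rho$-$NF$ solution with $\alpha_0<r(u)\le c$. Then $\alpha_i<r(u)\le\alpha_{i+1}=r(s_i)$ for some step $i$. As $s_i\in\mathcal S(\alpha_i)$ and $u\in\mathcal S(r(u))$, Lemma 2 forces $s_i=u$. So the procedure stops at step $i$, and $r(u)=c$. □

**Theorem 1.** *For Min-Min BODO with $\rho>0$ and Max-Min BODO with $\rho>1$, Algorithm 4 terminates and returns exactly the set $\mathcal C$, together with all the $\rho$-NF solutions. The same holds if line 6 of EXPLORE is replaced by $c\leftarrow m$.*

*Proof.* By Lemma 1, only elements of $\mathcal C$ are recorded, each with its $\rho$-$NF$ solution.

Every argument of *EXPLORE* is $0$, $\alpha^{sup}$, an element of $\mathcal C$, or the tie weight of two solutions, so there are finitely many possible intervals. A call makes at most two recursive calls, each on a proper subinterval or an empty one. Hence the algorithm terminates.

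Now fix a $\rho$-$NF$ solution $u$ and let $\gamma=r(u)$. We claim that a call with $a<b$ and $\gamma\in[a,b]$ either records $\gamma$ or makes a recursive call with the same two properties. The first call has these properties by (2), and the recursion is finite, so the claim proves the theorem.

If $\gamma\in\{a,b\}$ or $u\in\{s,t\}$, then line 2 records $\gamma$. Otherwise $a<\gamma<b$, and since $u\in\mathcal S(\gamma)$, Lemma 2 gives

$$r(s)<r(u)<r(t). \tag{3}$$

In particular, $s\ne t$. Suppose that the call returns in line 3 or line 5. Then $m\ne\gamma$, because $m\in\{a,b\}$ in the first case and $m\notin\mathcal C$ in the second. Moreover, one of $s,t$ lies in $\mathcal S(m)$, and so both do, since they tie at $m$. Lemma 2 now gives $r(t)<r(u)$ if $m<\gamma$, and $r(u)<r(s)$ if $m>\gamma$. Either contradicts (3).

The call therefore reaches line 7. If $\gamma\in\{m,c\}$, it is recorded in line 4 or line 7. If not, $\gamma$ does not lie between $m$ and $c$, by Lemma 3 or because $c=m$. Hence $a<\gamma<\min\{m,c\}$ or $\max\{m,c\}<\gamma<b$, which proves the claim. □

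With $c\leftarrow m$, neither *FIND* nor Lemma 3 is needed, and the algorithm becomes a dichotomic search with added tests.

## 4. Illustrative examples

The following examples show that neither correction can be dropped. They play no part in the proof.

**Example 1** (without C1). Take the Min-Min instance $\mathcal S=\{(9,5),(11,4)\}$ with $\rho=1$, from Section 2.3.2 of [1]. Here $\mathcal C=\{9/5,\,11/4\}$ and $\alpha^{sup}=11/4$. The first call records $11/4$ and computes $m=2\notin\mathcal C$. Necessarily $w\in\{s,t\}$, so there is no recursive call, and $9/5$ is lost.

The Max-Min instance $\mathcal S=\{(10,8),(8,5)\}$ with $\rho=2$, from Section 2.2.3 of [1], fails in the same way. There $\mathcal C=\{5/4,\,8/5\}$, $\alpha^{sup}=8/5$ and $m=4/3$, and $5/4$ is lost.

**Example 2** (with C1, without C2). Take Min-Min BODO with $\rho=1$ and

$$\mathcal S=\{(1,23),\ (2,10),\ (10,6),\ (16,4),\ (21,3)\}.$$

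Then $\mathcal C=\{1/23,\,1/5,\,4,\,7\}$ and $\alpha^{sup}=7$.

**Step 1** On $[0,7]$, we have $s=(1,23)$ and $t=(21,3)$, and line 2 records $1/23$ and $7$. Then $m=1$, $w=(2,10)$ and $c=1/5$. The intervals $[0,1/5]$ and $[1,7]$ remain, and the first yields nothing new.

**Step 2** On $[1,7]$, we have $s=(2,10)$, $t=(21,3)$, $m=19/7$ and $w=(10,6)$. Procedure *FIND* passes through $5/3$ and returns $c=1/5<a$. No branch of Algorithm 5 of [1] applies, so $4$ is lost.

**Step 3** With (C2), the search continues on $[19/7,7]$. There $m=11/3$ and $w=(16,4)$, and *FIND* returns $4$.

## 5. Conclusion

We have corrected two omissions in the Newton-like algorithm of [1] and proved that it then determines the $\rho$-$NF$ solution set for Min-Min BODO and for Max-Min BODO with $\rho>1$. One monotonicity lemma covers both cases and arbitrary tie-breaking. The Newton-like steps are not needed for correctness, and it remains to be seen on which problems they save work.

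## References

[1] M.H. Nguyen, M. Baiou, V.H. Nguyen, Determining the generalized Nash Fairness solution set for Bi-Objective Discrete Optimization, preprint, March 2, 2023. All numbering and comments refer to this version.

[2] M.H. Nguyen, M. Baiou, V.H. Nguyen, Nash balanced assignment problem, *International Symposium on Combinatorial Optimization (ISCO)*, 2022.

[3] M.H. Nguyen, M. Baiou, V.H. Nguyen, T.Q.T. Vo, Generalized Nash Fairness solutions for Bi-Objective Minimization Problems, preprint hal-03890300.

[4] F.P. Kelly, A.K. Maulloo, D.K.H. Tan, Rate control for communication networks: shadow prices, proportional fairness and stability, *Journal of the Operational Research Society* 49 (1998), pp 237-252.

[5] D. Bertsimas, V.F. Farias, N. Trichakis, The price of fairness, *Operations Research* 59 (2011), pp 17-31.

[6] M.J. Eisner, D.G. Severance, Mathematical techniques for efficient record segmentation in large shared databases, *Journal of the ACM* 23 (1976), pp 619-635.

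[7] Y.P. Aneja, K.P.K. Nair, Bicriteria transportation problem, *Management Science* 25 (1979), pp 73-78.

[8] O. Bachtler, F. Fritz, S. Ruzika, An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem, arXiv:2601.19615, 2026.

[9] F. Echenique, Finding all equilibria in games of strategic complements, *Journal of Economic Theory* 135 (2007), pp 514-532.

[10] W. Dinkelbach, On nonlinear fractional programming, *Management Science* 13 (1967), pp 492-498.

## Appendix A. Computing $\alpha^{sup}$ and counting the calls

For Min-Min BODO, $\alpha^{sup}$ is obtained by minimizing $Q$ once, as in [1]. For Max-Min BODO, Dinkelbach's iteration [10] applies. Start from any $s$, compute $t\in\mathcal S(\rho\,r(s))$, and repeat with $t$ in place of $s$ as long as $r(t)>r(s)$. Since $F_{\rho r(s)}(t)=\rho\,Q_t\,(r(s)-r(t))$, the ratio increases unless it is already maximal.

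Section 4.3.1 of [1] also remarks that the number of recursive calls is at most the number $K$ of Pareto-optimal solutions. This is not part of Theorems 7 and 9 there. We prove a linear bound with a larger constant.

**Proposition 1.** *Suppose that the minimizer of $F_\alpha$ computed at each weight is stored and reused. Then either version of Algorithm 4 makes at most $4K+1$ calls to EXPLORE, and it solves $O(K)$ scalar problems once $\alpha^{sup}$ is known.*

*Proof.* A minimizer of $F_\alpha$ with $\alpha>0$ is Pareto-optimal. In particular, $|\mathcal C|\le K$.

Consider two calls that reach line 7, with splitting weights $m$ and $m'$, where the second is not an ancestor of the first. The interval $[a',b']$ of the second does not contain $m$ in its interior, so $m\le a'<m'$ or $m'<b'\le m$. Thus the splitting weights are distinct, and at most $K$ of them lie in $\mathcal C$.

If neither $m$ nor $m'$ lies in $\mathcal C$, the two calls compute different solutions in line 5. Indeed, suppose that both compute $w$, and say $m\le a'<m'$, the other case being symmetric. Let $s'$ be the minimizer stored at $a'$. If $a'=m$, then $s'=w$. If $a'>m$, then again $s'=w$, since otherwise Lemma 2 gives $r(w)<r(s')<r(w)$. So the second call would have returned in line 5.

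Hence at most $2K$ calls reach line 7, and there are at most $4K+1$ calls in all. Each solves a bounded number of scalar problems outside *FIND*. Finally, *FIND* only uses weights that are ratios of Pareto-optimal solutions, so it solves at most $K$ problems over the whole run. □
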